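\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\vec}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\df}{\mathrm{def}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{A multilevel preconditioner for beam networks with defects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known bound for two-level Schwarz preconditioning of Timoshenko beam networks requires the network to be homogeneous and well connected everywhere, and it deteriorates with the size of the specimen. We construct a multilevel preconditioner with condition number at most $C\nu^2\beta$, where $C$ is absolute and $\nu$ and $\beta$ bound the total beam length and the coefficient contrast around the intact cells of a fixed grid. The other cells, the defects, may contain any geometry and any stiffness. They are treated by direct solves. The bound holds in dyadic boxes, from bulk specimens to sheets one cell thick, that are clamped on faces of the coarsest mesh. It is independent of the number of levels, the mesh size (at most one cell), the polynomial degree and, if the mass per cell is bounded, the time step. For cubes and square sheets with boundedly many beams per cell and fixed degree, the expected cost is linear when the defects are random and sufficiently rare. With a suitable cell size, this covers the randomly diluted cubic lattice at every density above the percolation threshold. We also prove that trilinear coarse spaces lock on sheets.
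\end{abstract}

\maketitle

\section{Introduction}

Paper, nonwoven fabrics, and printed lattices consist of slender fibers that are bonded at their contacts. Their mechanical response can be computed from a spatial network model, in which each fiber segment is a Timoshenko beam and each bond is a rigid joint. A specimen of a few millimeters already gives millions of unknowns \cite{GHMRS}, so that much depends on the linear solver. Two features of these materials make its design difficult. They often come as thin sheets. Their geometry is also random, so that a large specimen contains holes, dangling parts, and unusually stiff or weak spots.

A two-level additive Schwarz method for spatial networks was analyzed by G\"ortz, Hellman, and M{\aa}lqvist \cite{GHM}. It overlays the network with a Cartesian mesh of size $H$ and uses the multilinear functions on that mesh as a coarse space. The method was applied to Timoshenko beams in \cite{HMR,GHMRS}. The result closest to ours is that of G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite[Thm.~4.4]{GHMRS}. For linear elements, and for both the stationary problem and an implicit time step, it bounds the condition number independently of the mesh size and of $H\ge 2R_0$, where $R_0$ is a microstructural length. Three restrictions remain. First, homogeneity and an isoperimetric inequality must hold at every location and on every scale above $R_0$. For a fixed $R_0$, large random networks typically violate this. Second, the bound depends on the global extremes of the coefficients and on the Friedrichs constant of the whole network, which grows with the specimen. Third, two levels do not give linear cost, since either the local problems or the coarse problem must grow. Multilevel methods are named as future work in \cite{GHMRS}.

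Spectral coarse spaces such as GenEO \cite{GenEO} give condition number bounds without geometric assumptions. Related algebraic constructions, including ones for heterogeneous networks, are found in \cite{ZFC,ZZYC}. In these methods the size of the coarse problem is an outcome of the construction. For periodic diffusion coefficients with rare defects, \cite{KMV} reduces the setup cost of a two-level method. Another approach uses the homogenized operator as a coarse problem \cite{AHKM}. Gu \cite{Gu} extended it to scalar equations on supercritical percolation clusters, with a complexity bound that contains a power of the logarithm of the domain size.

In this article, we address all three restrictions for networks in dyadic boxes that are clamped on faces of the coarsest mesh. We divide the box into cells and test density, connectivity, and coefficient bounds near each grid point, on this one scale only. Points that fail the test are called defects. The preconditioner combines local solves, direct solves on a zone around the defects, and a multilevel hierarchy for a homogeneous elastic body. Theorem~\ref{thm:main} bounds its condition number by the two constants of the test, whatever the defects are. For wave problems it requires in addition a bound on the mass per cell. The defects affect only the cost. If they are random and sufficiently rare, then the expected cost is linear on cubes and square sheets, for a fixed degree and boundedly many beams per cell (Theorem~\ref{thm:random}). Corollary~\ref{cor:perc} applies this to diluted cubic lattices throughout the supercritical phase. The radii in the construction are large and the admissible defect probability is small, so the statements about random defects are asymptotic.

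Several tools are classical. We use the auxiliary space method \cite{Xu}, the theory of BPX preconditioners \cite{BPX,Oswald}, rigid motions as coarse functions \cite{TW}, and a plate decomposition in the spirit of Griso \cite{Griso}. The defects are sorted into islands of increasing rank, following G\'acs and Durand, Romashchenko, and Shen \cite[Sec.~9]{DRS}. Extending a displacement across the islands one rank at a time would lose a constant factor per rank, and the number of ranks is unbounded. The main point of the analysis is that De Giorgi's selection of a shell of small energy \cite{DG} reduces the loss at rank $k$ to $1+Ck^{-2}$, while the enlarged islands remain cheap enough for direct solves.

\subsection*{Outline}
Section~\ref{sec:timo} states the problem and the network assumptions. The preconditioner and the main theorem are presented in Section~\ref{sec:precond}, and the proof follows in Section~\ref{sec:analysis}. Section~\ref{sec:cost} estimates the cost. Section~\ref{sec:examples} treats diluted lattices and the locking of trilinear coarse spaces, and Section~\ref{sec:conclusion} concludes.

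\section{Timoshenko beam network problems}\label{sec:timo}

We write $\|\cdot\|_A$ for the norm of $L^2(A)$ and omit $A$ if it is the whole domain. Distances and diameters refer to the maximum norm. Unless stated otherwise, $\lesssim$ and $\simeq$ hide absolute constants.

\subsection{Model and discretization}
Consider a finite connected graph with straight edges in $\mathbb R^3$ and a non-empty set of Dirichlet nodes. Let $\Sigma$ be the union of its closed edges, $\vec i$ the unit tangent, and $\partial$ the derivative in the direction $\vec i$. A state $v=(u,r)\colon\Sigma\to\mathbb R^3\times\mathbb R^3$ consists of a displacement and a rotation. The symmetric stiffness and mass forms are given by
\begin{align*}
a(v,v)&\coloneqq\int_\Sigma \vec B(\partial u+\vec i\times r)\cdot(\partial u+\vec i\times r)+\vec C\partial r\cdot\partial r\dx,\\
m(v,v)&\coloneqq\int_\Sigma c|u|^2+\vec Dr\cdot r\dx .
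\end{align*}
The scalar $c$ and the symmetric matrices $\vec B,\vec C,\vec D$ are bounded and uniformly positive definite. These global bounds will not enter any estimate.

The edges are divided into \emph{elements} of length at most $h$. Let $W$ be the space of continuous states that have degree at most $p\ge1$ on each element and vanish at the Dirichlet nodes, and set $N\coloneqq\dim W$. We want to solve linear systems on $W$ with the form
\[
a^*\coloneqq a+\lambda m,\qquad \lambda\ge0,\qquad \|v\|_*^2\coloneqq a^*(v,v).
\]
The stationary problem has $\lambda=0$. A step of length $\tau$ of the implicit $\theta$-scheme in \cite{GHMRS} has $\lambda=(\theta\tau^2)^{-1}$.

We identify a rigid motion $\rho(x)=b_0+b\times x$ with the state $(\rho,b)$. This state is linear on each edge, and the integrand of $a(\rho,\rho)$ vanishes. It is determined by its value at one point. For a unit cube $T$ and a point $x$ at bounded distance from $T$,
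\begin{equation}\label{eq:rigid}
|\rho(x)|+|b|\simeq\|\rho\|_T\simeq\|\rho\|_{H^1(T)}.
\end{equation}

\subsection{Network assumptions}
The microstructural length is taken as the unit of length. The following setting is used throughout.

\begin{assumption}[Geometry]\label{ass:geo}
We have $h\le1$ and $\Sigma\subset\Omega=[0,l_1]\times[0,l_2]\times[0,d]$, where $l_1,l_2$ are multiples of $L=2^J$, $J\in\mathbb N_0$. Either $d$ is a multiple of $L$, in which case $\Omega$ is called \emph{thick} and $j_0\coloneqq J$, or $d=2^{j_0}$ with an integer $0\le j_0<J$, in which case $\Omega$ is called \emph{thin}. The Dirichlet nodes lie in a set $\Gamma\subset\partial\Omega$ that is a union of closed faces of the \emph{coarsest mesh}, which divides $\Omega$ into boxes of size $L\times L\times2^{j_0}$.
\end{assumption}

The points of $\Z\coloneqq\Omega\cap\mathbb Z^3$ are called \emph{grid points}, and the closed unit cubes between them are called \emph{cells}. We set $n\coloneqq\#\Z$ and
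$Q_s(z)\coloneqq\{x\in\Omega:|x-z|_\infty\le s\}$. Two parameters $\nu,\beta\ge1$ are fixed.

\begin{definition}[Defects]\label{def:regular}
A grid point $z$ is \emph{void} if $\Sigma\cap Q_3(z)=\emptyset$. It is \emph{regular} if the following conditions hold:
\begin{enumerate}
\item (density) the length of $\Sigma\cap Q_2(z)$ is at least $1$, and the length of $\Sigma\cap Q_4(z)$ is at most $\nu$;
\item (connectivity) any two points of $\Sigma\cap Q_3(z)$ are joined by a path of the network within $Q_4(z)$;
\item (coefficients) on $\Sigma\cap Q_4(z)$, the eigenvalues of $\vec B$ and $\vec C$ lie in $[\beta^{-1},1]$, and if $\lambda>0$, so do $c$ and the eigenvalues of $\vec D$;
\item (boundary) if $z\in\Gamma$, then $Q_2(z)$ contains a Dirichlet node.
\end{enumerate}
All other grid points are \emph{defects}. Their set is denoted by $F$.
\end{definition}

The upper bound $1$ in (3) is a normalization, since multiplying $a$ and $m$ by constants amounts to changing $\lambda$. For the stationary problem nothing is assumed near a defect. For the wave problem we need one more condition, which is automatic at void and regular points.

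\begin{assumption}[Mass bound]\label{ass:mass}
If $\lambda>0$, then $\int_{\Sigma\cap Q_2(z)}\max(c,|\vec D|)\dx\le\nu$ for all $z\in F$, where $|\vec D|$ is the spectral norm.
\end{assumption}

\begin{remark}[Comparison of assumptions]\label{rem:compare}
Suppose that \cite[Ass.~4.3]{GHMRS} holds with $R_0=1/2$, where boundary density is understood as in \cite{GHM}: every point of $\Gamma$ is within $R_0$ of a Dirichlet node. Let $l_1\ge8$, and let (3) hold everywhere. Homogeneity puts a node in every cell, which gives the lower bound in (1) because the graph is connected. The connected subgraph for $R=7/2$ gives (2). The volume bound for $R=9/2$ gives the upper bound in (1) with $\nu=9^3\nu_1$, where $\nu_1$ is the volume constant of \cite{GHMRS}. Hence the networks considered there have $F=\emptyset$. Neither the isoperimetric inequality nor the value of the homogeneity constant is needed.
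\end{remark}

\section{Subspace decomposition preconditioner}\label{sec:precond}

The preconditioner has three parts: local spaces, an auxiliary hierarchy, and a space attached to the defects.

\subsection{Local spaces and transfer operator}
For $z\in\Z$, let $\Sigma_z$ be the union of the elements contained in $Q_2(z)$. Every element belongs to at least one and at most $125$ of these sets. Let $W_z$ consist of the functions in $W$ that vanish outside $\Sigma_z$.

Let $\varphi_z$ be the trilinear hat function of the unit grid at $z$, and let $\varphi_z^h$ be its elementwise linear interpolant on $\Sigma$. For a continuous state $v$ of elementwise degree $p$, the product $\varphi_z^hv$ has degree $p+1$. We define $\Phi_zv$ by replacing, on each element, the Legendre polynomial $L_{p+1}$ by $L_{p-1}$ in the expansion of this product. This is Gauss--Lobatto interpolation; cf.~\cite{Pav}. The difference $L_{p+1}-L_{p-1}$ vanishes at $\pm1$ and has derivative $(2p+1)L_p$, and $\|L_{p-1}\|^2\le5\|L_{p+1}\|^2$. The replacement therefore preserves the endpoint values, projects the derivative orthogonally, and increases the $L^2$-norm by at most $\sqrt6$. It follows that $\Phi_zv$ vanishes outside $\Sigma_z$, that $\Phi_zW\subset W_z$, and that on every element $K$,
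\begin{equation}\label{eq:Phi}
\sum_{z\in\Z}\Phi_zv=v,\qquad \|\Phi_zv\|_K\lesssim\|v\|_K,\qquad\|\Phi_zv\|_{H^1(K)}\lesssim\|v\|_{H^1(K)}.
\end{equation}

The auxiliary problem is posed on $X\coloneqq\{U\in H^1(\Omega)^3:U=0\text{ on }\Gamma\}$. With the symmetric gradient $\eps$, its energy is
\[
E(U;A)\coloneqq\|\eps(U)\|_A^2+\lambda\|U\|_A^2,\qquad E(U)\coloneqq E(U;\Omega).
\]
Let $\pi_zU$ be the $L^2(Q_1(z))$-projection of $U$ onto the rigid motions if $z\notin\Gamma$, and let $\pi_zU\coloneqq0$ if $z\in\Gamma$. The transfer operator is
\[
\Pi\colon X\to W,\qquad\Pi U\coloneqq\sum_{z\in\Z}\Phi_z(\pi_zU).
\]
It respects the Dirichlet conditions, since $\varphi_z=0$ on $\Gamma$ for $z\notin\Gamma$.

\subsection{Auxiliary hierarchy}
Let $\omega\coloneqq[0,l_1]\times[0,l_2]$, and let $\gamma$ be the projection of $\Gamma$ onto $\omega$. For $y\colon\omega\to\mathbb R^2$ and $w\colon\omega\to\mathbb R$, define the Kirchhoff--Love displacement
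\[
\K(y,w)\coloneqq(y-x_3\nabla w,\;w).
\]
The in-plane block of its symmetric gradient is $\eps(y)-x_3\nabla^2w$, and all other entries vanish.

We use three families of finite element spaces, for solid (S), membrane (M), and bending (B) deformations. The last two are present only if $\Omega$ is thin. Each family has a domain $O$, an operator $\Lambda$ of order $\mu$, a range of levels $j_-\le j\le j_+$, an embedding $\iota$ into $X$, and two scaling parameters $\varkappa$ and $\eta$:
\[
\begin{array}{c|cccccccc}
 &O&\Lambda&\mu&j_-&j_+&\iota f&\varkappa&\eta\\\hline
\text{(S)}&\Omega&\eps&1&0&j_0&f&1&\lambda\\
\text{(M)}&\omega&\eps&1&j_0&J&\K(f,0)&d&\lambda\\
\text{(B)}&\omega&\nabla^2&2&j_0&J&\K(0,f)&d^3&\lambda d^{-2}
\end{array}
\]
The \emph{clamped set} is $\Gamma$ for (S) and $\gamma$ otherwise. Let $Y$ be the space of $H^\mu(O)$-fields whose derivatives of order less than $\mu$ vanish on the clamped set. The mesh of level $j$ divides $O$ into cubes of side $2^j$; we say ``cube'' and ``face'' also in two dimensions. On this mesh, $Y_j\subset Y$ is the space of trilinear vector fields for (S), bilinear vector fields for (M), and bicubic $C^1$ (Bogner--Fox--Schmit) functions for (B). The spaces of each family are nested.

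Level $j$ is called \emph{active} if $\eta4^{\mu j}\le1$. Let $(\psi_i)_i$ list the nodal basis functions of all active levels of all families. With the parameters and the level $j$ of $\psi_i$, set
\[
\Psi_i\coloneqq\iota\psi_i\in X,\qquad\delta_i\coloneqq\varkappa\,4^{-\mu j}\|\psi_i\|_O^2 .
\]
The coarsest space $X_c\subset X$ is the sum of the spaces $\iota Y_J$ over the families with $j_+=J$. For a functional $g$ on $X$, we define
\[
\mathcal Sg\coloneqq U_c+\sum_i\delta_i^{-1}g(\Psi_i)\Psi_i,
\]
where $U_c$ minimizes $\frac12E(U)-g(U)$ over $X_c$. The operator $\mathcal S$ does not depend on the network.

\subsection{Defect zone}
Define powers of two by
\[
s_1\coloneqq8,\qquad S_k\coloneqq2\cdot16^{k^2}s_k,\qquad s_{k+1}\coloneqq32S_k .
\]
Induction gives $S_k\le2^{8k^3}$. Set $F_1\coloneqq F$. A point $z\in F_k$ is \emph{isolated in $F_k$} if no $z'\in F_k$ satisfies $s_k<|z-z'|_\infty\le8S_k$. Choose a maximal set $Z_k$ of isolated points with mutual distances greater than $s_k$, and put
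\[
F_{k+1}\coloneqq F_k\setminus\bigcup_{z\in Z_k}Q_{s_k}(z).
\]
The construction has three immediate consequences:
\begin{enumerate}
\item[(i)] distinct points of $Z_k$ are more than $8S_k$ apart;
\item[(ii)] if $z\in Z_k$ and $z'\in F_k$, then either $|z-z'|_\infty\le s_k$ and $z'\notin F_{k+1}$, or $|z-z'|_\infty>8S_k$;
\item[(iii)] no point of $F_{k+1}$ is isolated in $F_k$.
\end{enumerate}
Let $\bar k\ge0$ be the number of indices $k$ with $2S_k\le L$. If $F_{\bar k+1}=\emptyset$, define
\[
\Omega_\core\coloneqq\bigcup_{k\le\bar k}\bigcup_{z\in Z_k}Q_{S_k}(z),\qquad
\Omega_\df\coloneqq\bigcup_{k\le\bar k}\bigcup_{z\in Z_k}Q_{2S_k}(z).
\]
In this case $F\subset\Omega_\core$, and for every grid point $z$,
\begin{equation}\label{eq:buffer}
Q_1(z)\cap\Omega_\core\ne\emptyset\quad\Longrightarrow\quad Q_2(z)\subset\Omega_\df .
\end{equation}
If $F_{\bar k+1}\neq\emptyset$, we set $\Omega_\df\coloneqq\Omega$, and the method reduces to a direct solve. In both cases, $W_\df$ consists of the functions in $W$ that vanish on all elements not contained in $\Omega_\df$.

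\subsection{Convergence of the preconditioned iteration}
Let $P_z$ and $P_\df$ be the $a^*$-orthogonal projections onto $W_z$ and $W_\df$, and set $\widetilde\Pi\coloneqq(I-P_\df)\Pi$. The preconditioned operator is
\begin{equation}\label{eq:P}
Pv\coloneqq P_\df v+\sum_{z\in\Z}P_zv+\nu^{-1}\,\widetilde\Pi\,\mathcal Sg_v,\qquad g_v(U)\coloneqq a^*(v,\widetilde\Pi U).
\end{equation}
Its evaluation requires only the functional $a^*(v,\cdot)$.

\begin{theorem}[Multilevel preconditioned conjugate gradient method]\label{thm:main}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mass} hold. For every set of defects, $P$ is self-adjoint and positive definite with respect to $a^*$, and its condition number satisfies
\[
\kappa\le C\nu^2\beta
\]
with an absolute constant $C$. The conjugate gradient iterates $v^{(\ell)}$ for a system with solution $v$ thus satisfy
\[
\|v-v^{(\ell)}\|_*\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\ell}\|v-v^{(0)}\|_* .
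\]
\end{theorem}

In particular, the bound is independent of $l_1$, $l_2$, $d$, $J$, $h$, $p$, and $\lambda$, and of the geometry and stiffness of the network at the defects.

\section{Convergence analysis}\label{sec:analysis}

We first analyze the auxiliary hierarchy, then remove the defects, and finally return to the network.

Consider one of the three families. Let $A$ be a connected Lipschitz set formed by at most $10^3$ cubes of a mesh with side $s$. Korn's inequality \cite[Ch.~I]{OSY}, or Poincar\'e's inequality for (B), gives
\begin{equation}\label{eq:korn}
\sum_{k=0}^\mu s^{k-\mu}\|\nabla^k(f-\rho)\|_A\lesssim\|\Lambda f\|_A,\qquad f\in H^\mu(A),
\end{equation}
where $\rho$ is the $L^2(A)$-projection of $f$ onto $\ker\Lambda$. If $f$ is clamped on a face of one of the cubes, then \eqref{eq:korn} also holds with $\rho=0$. The constant is absolute because only finitely many configurations occur up to translation and scaling. For a mesh cube $T$, we write $T^*$ for the union of the cubes of the same mesh that touch $T$.

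\subsection{Stability of the auxiliary hierarchy}
The first lemma is of standard type \cite{Oswald}. We include the proof because the constants must not depend on the box or on the clamped set.

\begin{lemma}[Multilevel estimates]\label{lem:ml}
Consider one of the three families, and let $I_j$ be the $L^2(O)$-projection onto $Y_j$. For all $f_j\in Y_j$ and $f\in Y$,
\begin{gather}
\Big\|\nabla^\mu\sum_jf_j\Big\|^2\lesssim\sum_j4^{-\mu j}\|f_j\|^2,\label{eq:bernstein}\\
\sum_j4^{-\mu j}\|f-I_jf\|^2+\|\Lambda I_{j_+}f\|^2\lesssim\|\Lambda f\|^2.\label{eq:jackson}
\end{gather}
\end{lemma}

\begin{proof}
Let $i\le j$, and let $T$ be a cube of level $j$. Integration by parts and inverse estimates give
\begin{align*}
|(\nabla^\mu f_i,\nabla^\mu f_j)_T|
&\lesssim\|\nabla^{\mu-1}f_i\|_{\partial T}\|\nabla^\mu f_j\|_{\partial T}+\|\nabla^{\mu-1}f_i\|_T\|\nabla^{\mu+1}f_j\|_T\\
&\lesssim2^{(i-j)/2}\,2^{-\mu i}\|f_i\|_T\,2^{-\mu j}\|f_j\|_T .
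\end{align*}
Summation over $T$, $i$, and $j$ proves \eqref{eq:bernstein}.

For \eqref{eq:jackson}, we use a quasi-interpolant $\mathcal J_j$ as in \cite{SZ,GS}. For each mesh node, choose an adjacent face, which lies in the clamped set if the node does. If $\mu=1$, the nodal value is that of the $L^2$-projection of $f$ onto the multilinear functions on this face. If $\mu=2$, project $f$ and its normal derivative onto the cubics on this face. The values and tangential derivatives of the two projections give the four degrees of freedom. The operator $\mathcal J_j$ is defined on $H^\mu(O)$, maps $Y$ into $Y_j$, and locally reproduces polynomials of degree $\mu$. On a cube $T$ of side $s=2^j$, the multiplicative trace inequality and the Bramble--Hilbert lemma give, for smooth $g$,
\begin{align}
\|g-\mathcal J_jg\|_T^2&\lesssim\sum_{k<\mu}s^{2k}\|\nabla^kg\|_{T^*}\big(\|\nabla^kg\|_{T^*}+s\|\nabla^{k+1}g\|_{T^*}\big),\label{eq:high}\\
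\|g-\mathcal J_jg\|_T&\lesssim s^{\mu+1}\|\nabla^{\mu+1}g\|_{T^*}.\label{eq:low}
\end{align}

Rescale so that $j_+=0$, and fix a cube $T$ of this level. Take $\rho$ from \eqref{eq:korn} on the box $T^*$, and extend $f-\rho$ from $T^*$ to a function $g$ on the whole space with $\|g\|_{H^\mu}\lesssim\|\Lambda f\|_{T^*}$. Write $g=\sum_{i\le0}g_i$ by restricting the Fourier transform to $|\xi|\le1$ for $i=0$ and to $2^{-i-1}<|\xi|\le2^{-i}$ for $i<0$. Then $\|\nabla^kg_i\|\le2^{-ki}\|g_i\|$, and the numbers $b_i\coloneqq2^{-\mu i}\|g_i\|$ satisfy $\sum_ib_i^2\lesssim\|\Lambda f\|_{T^*}^2$. On the cubes of level $j$ in $T$, apply \eqref{eq:low} to $g_i$ if $i\ge j$, and apply \eqref{eq:high} if $i<j$. Since $\mathcal J_j$ reproduces $\rho$, this yields
\[
2^{-\mu j}\|f-\mathcal J_jf\|_T\lesssim\sum_{i\ge j}2^{j-i}b_i+\sum_{i<j}2^{(i-j)/2}b_i .
\]
Young's convolution inequality bounds the sum over $j$ of the squares by a multiple of $\|\Lambda f\|_{T^*}^2$. Summing over $T$ and using $\|f-I_jf\|\le\|f-\mathcal J_jf\|$ bounds the first term of \eqref{eq:jackson}. The second term is bounded by summing the squares of
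$\|\Lambda I_0f\|_T\lesssim\|I_0f-\rho\|_T\lesssim\|f-I_0f\|_T+\|\Lambda f\|_{T^*}$.
\end{proof}

\begin{lemma}[Plate decomposition]\label{lem:plate}
Let $\Omega$ be thin. Every $U\in X$ can be written as $U=\K(y,w)+V$, where $V\in X$ and $y$ and $w$ belong to the spaces $Y_{j_0}$ of (M) and (B), such that on each cube $T=T'\times[0,d]$ of level $j_0$,
\begin{align*}
d^{-2}\|V\|_T^2+\|\eps(V)\|_T^2+d\|\eps(y)\|_{T'}^2+d^3\|\nabla^2w\|_{T'}^2&\lesssim\|\eps(U)\|_{T^*}^2,\\
\|V\|_T^2+d\|y\|_{T'}^2+d\|w\|_{T'}^2&\lesssim\|U\|_{T^*}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Each rigid motion $\rho$ equals $\K(y_\rho,w_\rho)$ with a planar rigid motion $y_\rho$ and an affine function $w_\rho$. For a node $\zeta$ of the planar mesh, let $\rho_\zeta$ be the $L^2$-projection of $U$ onto the rigid motions on one cube adjacent to $\zeta$, and set $\rho_\zeta\coloneqq0$ if $\zeta\in\gamma$. Give $y$ and $w$ the degrees of freedom of $y_{\rho_\zeta}$ and $w_{\rho_\zeta}$ at $\zeta$. Scaling and the inverse estimate $d\|\nabla w\|_{T'}\lesssim\|w\|_{T'}$ prove the second inequality.

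Take $\rho$ from \eqref{eq:korn} on $T^*$. If a vertex of $T'$ lies in $\gamma$, then a cube of $T^*$ has a face in $\Gamma$, and we take $\rho=0$. In either case, the construction applied to $U-\rho$ produces $y-y_\rho$, $w-w_\rho$, and $V$ on $T$. Hence
\[
\|V\|_T^2+d\|y-y_\rho\|_{T'}^2+d\|w-w_\rho\|_{T'}^2\lesssim\|U-\rho\|_{T^*}^2\lesssim d^2\|\eps(U)\|_{T^*}^2 .
\]
Inverse estimates bound $\eps(y)$ and $\nabla^2w$, and $\eps(V)=\eps(U)-\eps(\K(y,w))$.
\end{proof}

\begin{lemma}[Stable auxiliary decomposition]\label{lem:aux}
For all $U_c\in X_c$ and all coefficients $\alpha_i$,
\begin{equation}\label{eq:auxupper}
E\Big(U_c+\sum_i\alpha_i\Psi_i\Big)\lesssim E(U_c)+\sum_i\delta_i\alpha_i^2 .
\end{equation}
Conversely, for each $U\in X$ there is a function $U^\flat=U_c+\sum_i\alpha_i\Psi_i$ with
\begin{equation}\label{eq:auxlower}
E(U_c)+\sum_i\delta_i\alpha_i^2+\|U-U^\flat\|^2\lesssim E(U).
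\end{equation}
\end{lemma}

\begin{proof}
Fix a family and put $\mathsf e(f)\coloneqq\|\Lambda f\|^2+\eta\|f\|^2$. We have $E(\iota f)\lesssim\varkappa\,\mathsf e(f)$ for $f\in Y_{j_-}$, where for (B) we use $d\|\nabla f\|\lesssim\|f\|$. The nodal bases are $L^2$-stable. Thus the coefficients of a function $f_j\in Y_j$ contribute an amount comparable to $\varkappa4^{-\mu j}\|f_j\|^2$ to $\sum_i\delta_i\alpha_i^2$. Over the active levels we have $\sum_j\eta4^{\mu j}\le4/3$, and therefore $\eta\|\sum_jf_j\|^2\lesssim\sum_j4^{-\mu j}\|f_j\|^2$. Together with \eqref{eq:bernstein}, this proves \eqref{eq:auxupper}.

Now let $f\in Y$. If no level is active, set $f^\flat\coloneqq0$. Otherwise, let $j^*$ be the largest active level, and set
\[
f^\flat\coloneqq I_{j_-}f=\sum_{j_-\le j<j^*}(I_j-I_{j+1})f+I_{j^*}f .
\]
In both cases $4^{-\mu j_-}\|f-f^\flat\|^2\lesssim\mathsf e(f)$. By \eqref{eq:jackson}, the differences contribute at most a multiple of $\varkappa\,\mathsf e(f)$. If $j^*<j_+$, the last term does so too, since $4^{-\mu j^*}<16\eta$. If $j^*=j_+=J$, we assign it to $X_c$, and \eqref{eq:jackson} gives the same bound for its energy. The only other possibility is $j^*=j_+<J$, which occurs for (S) when $\Omega$ is thin and $\lambda d^2\le1$. The last term then contributes at most a multiple of $d^{-2}\|f\|^2$.

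If $\Omega$ is thick or $\lambda d^2>1$, apply this construction for (S) to $f=U$. Otherwise, apply it to the three fields $V$, $y$, and $w$ of Lemma~\ref{lem:plate}. Level $j_0$ is then active for (M) and (B), so that $y^\flat=y$ and $w^\flat=w$. With $U^\flat\coloneqq\K(y,w)+V^\flat$, Lemma~\ref{lem:plate} bounds all terms by a multiple of $E(U)$.
\end{proof}

\subsection{Removal of the defects}
The next lemma makes a displacement rigid in a box, at a price that depends only on the energy in a surrounding shell.

\begin{lemma}[Filling one box]\label{lem:fill}
Let $z\in\Z$, and let $t\ge1$ be a power of two with $32t\le L$. For each $U\in X$ there is $\widetilde U\in X$ such that $\widetilde U=U$ outside $Q_{16t}(z)$, $\eps(\widetilde U)=0$ in $Q_t(z)$, and
\[
E(\widetilde U;Q_{16t}(z))\lesssim E\big(U;Q_{16t}(z)\setminus Q_t(z)\big).
\]
\end{lemma}

\begin{proof}
Put $s\coloneqq2t$, and consider a family that has a mesh of side $s$. Let $\zeta$ be a node of this mesh within distance $t$ of $z$, or of the projection of $z$ if $O=\omega$. Write $O_b\coloneqq\{x\in O:|x-\zeta|_\infty\le b\}$, and let $A$ be the closure of $O_{5s}\setminus O_{2s}$. Since $l_1,l_2\ge16s$, the box $O_{5s}$ extends beyond $O_{2s}$ in each of the first two coordinate directions. Hence $A$ is connected.

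Let $f\in Y$. Suppose that the clamped set meets $O_{4s}$. It is a union of rectangles or segments of diameter $L>10s$, so one of them contains a point at distance $9s/2$ from $\zeta$. A cube of $A$ then has a clamped face, and we set $\rho\coloneqq0$. Otherwise, let $\rho$ be the $L^2(A)$-projection of $f$ onto $\ker\Lambda$. Take a smooth cutoff $\chi$ with $\chi=0$ on $O_{2s}$, $\chi=1$ outside $O_{4s}$, and $|\nabla^k\chi|\lesssim s^{-k}$ for $k\le2$. Then $\tilde f\coloneqq\rho+\chi(f-\rho)$ belongs to $Y$. From \eqref{eq:korn} and $\|\rho\|_{O_{5s}}\lesssim\|\rho\|_A\le\|f\|_A$, we obtain
\begin{equation}\label{eq:cut}
\|\Lambda\tilde f\|_{O_{5s}}\lesssim\|\Lambda f\|_A,\qquad\|\tilde f\|_{O_{5s}}\lesssim\|f\|_A .
\end{equation}
If $s\le d$, we apply this for (S) to $f=U$. The points of $A$ have distance between $3t$ and $11t$ from $z$, and the claim follows.

If $s>d$, then $\Omega$ is thin and $d\le t$. Decompose $U$ by Lemma~\ref{lem:plate}, apply the construction to $y$ and $w$ with the same $\zeta$ and $\chi$, and set
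\[
\widetilde U\coloneqq\K(\tilde y,\tilde w)+\chi V .
\]
This function belongs to $X$, is rigid above $O_{2s}$, and equals $U$ above $\omega\setminus O_{4s}$. In addition to \eqref{eq:cut}, we have
\begin{align*}
\|\eps(\chi V)\|_{O_{5s}\times[0,d]}&\lesssim\|\eps(V)\|_{A\times[0,d]}+d^{-1}\|V\|_{A\times[0,d]},\\
d\|\nabla\tilde w\|_{O_{5s}}&\lesssim d\|\nabla w\|_A+ds^{-1}\|w\|_A\lesssim\|w\|_A .
\end{align*}
By Lemma~\ref{lem:plate}, the energy of $\widetilde U$ above $O_{5s}$ is thus bounded by a multiple of the energy of $U$ on the patches $T^*$ of the cubes $T\subset A\times[0,d]$. The points of these patches have distance between $2t$ and $12t$ from $z$.
\end{proof}

\begin{lemma}[Filling all defects]\label{lem:defects}
Suppose that $F_{\bar k+1}=\emptyset$, and set $G_k\coloneqq\Omega\setminus\bigcup_{z\in F_k}Q_1(z)$. For each $U\in X$ there are $U^+,U^-\in X$, both equal to $U$ outside $\Omega_\core$, such that
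\[
E(U^+)\lesssim E(U;G_1),\qquad E(U^-)\lesssim E(U),\qquad\eps(U^-)=0\ \text{ in }Q_5(z)\text{ for all }z\in F .
\]
\end{lemma}

\begin{proof}
For $k\le\bar k$, we define a nonlinear map $\mathcal F_k\colon X\to X$. Let $z\in Z_k$. The set $A_z\coloneqq Q_{S_k}(z)\setminus Q_{2s_k}(z)$ is the disjoint union of the $k^2$ shells
\[
Q_{16t}(z)\setminus Q_t(z),\qquad t=2\cdot16^is_k,\quad0\le i<k^2 .
\]
One of them carries at most the energy $k^{-2}E(U;A_z)$. Apply Lemma~\ref{lem:fill} to this shell, which is allowed since $32t\le2S_k\le L$. By (i), the boxes $Q_{S_k}(z)$, $z\in Z_k$, are disjoint, so this can be done for all $z\in Z_k$ at once. The result $\mathcal F_kU$ equals $U$ outside these boxes and is rigid in each $Q_{2s_k}(z)$. For every measurable set $G\subset\Omega$ that contains all $A_z$,
\begin{equation}\label{eq:sweep}
E\Big(\mathcal F_kU;\;G\cup\bigcup_{z\in Z_k}Q_{2s_k}(z)\Big)\le(1+Ck^{-2})\,E(U;G).
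\end{equation}
Indeed, outside the selected boxes $Q_{16t}(z)$ the function is unchanged and the set on the left agrees with $G$. Inside them, the energy is at most $Ck^{-2}\sum_zE(U;A_z)$. Note that $\prod_{k\ge1}(1+Ck^{-2})<\infty$.

Set $U^+\coloneqq\mathcal F_{\bar k}\cdots\mathcal F_1U$. By (ii), $G_k$ contains $A_z$ for all $z\in Z_k$. Moreover, $G_{k+1}\subset G_k\cup\bigcup_{z\in Z_k}Q_{2s_k}(z)$ and $G_{\bar k+1}=\Omega$. Using \eqref{eq:sweep} with $G=G_k$ for $k=1,\dots,\bar k$ proves the first estimate.

For $U^-\coloneqq\mathcal F_1\cdots\mathcal F_{\bar k}U$, we apply the maps in the opposite order. The energy bound follows from \eqref{eq:sweep} with $G=\Omega$. Let $z'\in F_k\setminus F_{k+1}$. Then $Q_5(z')\subset Q_{2s_k}(z)$ for some $z\in Z_k$, so $\mathcal F_k$ makes the function rigid there. For $j<k$ we have $z'\in F_{j+1}$, and by (ii) the distance from $z'$ to $Z_j$ exceeds $8S_j$. The later maps $\mathcal F_j$ therefore leave the function unchanged in $Q_5(z')$.
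\end{proof}

\subsection{Proof of the main theorem}

\begin{lemma}[Transfer operator]\label{lem:transfer}
For $U\in X$ and $z\in\Z$ there is a rigid motion $\rho$ with $\|U-\rho\|_{Q_5(z)}\lesssim\|\eps(U)\|_{Q_5(z)}$ such that every element $K\subset\Sigma_z$, of length $|K|$, satisfies
\begin{equation}\label{eq:local}
\|\Pi U-\rho\|_{H^1(K)}^2\lesssim|K|\,\|\eps(U)\|_{Q_5(z)}^2,\qquad\|\Pi U\|_K^2\lesssim|K|\,\|U\|_{Q_5(z)}^2 .
\end{equation}
Moreover, $\|\widetilde\Pi U\|_*^2\lesssim\nu E(U)$ for all $U\in X$.
\end{lemma}

\begin{proof}
Only grid points $z'\in Q_4(z)$ contribute to $\Pi U$ on $K$. Take $\rho$ from \eqref{eq:korn} on $Q_5(z)$, with $\rho=0$ if one of these points lies on $\Gamma$. Then $\Pi U-\rho=\sum_{z'}\Phi_{z'}\pi_{z'}(U-\rho)$ on $K$, and \eqref{eq:local} follows from \eqref{eq:rigid} and \eqref{eq:Phi}.

If $F_{\bar k+1}\ne\emptyset$, then $\widetilde\Pi=0$. Otherwise, take $U^-$ from Lemma~\ref{lem:defects}. By \eqref{eq:buffer}, we have $\Pi(U-U^-)\in W_\df$, and hence $\|\widetilde\Pi U\|_*=\|\widetilde\Pi U^-\|_*\le\|\Pi U^-\|_*$. We claim that each $\Sigma_z$ contributes at most a multiple of $\nu E(U^-;Q_5(z))$ to $\|\Pi U^-\|_*^2$. For void $z$, the set $\Sigma_z$ is empty. For regular $z$, the claim follows from \eqref{eq:local} and Definition~\ref{def:regular}, since subtracting $\rho$ does not change the integrand of $a$. For $z\in F$, the first part of the lemma shows that $U^-=\rho$ on $Q_5(z)$ and $\Pi U^-=\rho$ on $\Sigma_z$. The contribution to $a$ therefore vanishes, whatever the stiffness. The contribution to $\lambda m$ is bounded by Assumption~\ref{ass:mass} and \eqref{eq:rigid}. Summation over $z$ completes the proof.
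\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $F_{\bar k+1}\ne\emptyset$, then $P=I+\sum_zP_z$ has its spectrum in $[1,126]$. Assume from now on that $F_{\bar k+1}=\emptyset$. Consider the representations
\begin{equation}\label{eq:split}
v=v_\df+\sum_zv_z+\widetilde\Pi\Big(U_c+\sum_i\alpha_i\Psi_i\Big)
\end{equation}
with $v_\df\in W_\df$, $v_z\in W_z$, and $U_c\in X_c$, and the quadratic form
\[
\mathcal Q\coloneqq\|v_\df\|_*^2+\sum_z\|v_z\|_*^2+\nu\Big(E(U_c)+\sum_i\delta_i\alpha_i^2\Big).
\]
The map $R$ that sends the components to $v$ is onto $W$ by \eqref{eq:Phi}. If its adjoint is taken with respect to $\mathcal Q$ and $a^*$, then $P=RR^*$. Thus $P$ is self-adjoint and positive definite, and $a^*(P^{-1}v,v)$ is the minimum of $\mathcal Q$ over all representations \eqref{eq:split}; cf.~\cite{Xu}. The finite overlap of the sets $\Sigma_z$, Lemma~\ref{lem:transfer}, and \eqref{eq:auxupper} give $\|v\|_*^2\lesssim\mathcal Q$. It remains to construct, for a given $v=(u,r)\in W$, a representation with $\mathcal Q\lesssim\nu^2\beta\|v\|_*^2$. We denote by $a_z$ and $m_z$ the contributions of $\Sigma\cap Q_4(z)$ to $a(v,v)$ and $m(v,v)$.

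\emph{Step 1: Local rigid motions.}
For regular $z$, let $x_z$ minimize $|v|$ on $\Sigma\cap Q_2(z)$, and let $\rho_z$ be the rigid motion whose state equals $v$ at $x_z$. By conditions (4) and (1) of Definition~\ref{def:regular}, $\rho_z=0$ if $z\in\Gamma$, and
\begin{equation}\label{eq:min}
|v(x_z)|^2\le\|v\|_{\Sigma\cap Q_2(z)}^2 .
\end{equation}
Any $x\in\Sigma\cap Q_3(z)$ is joined to $x_z$ by a simple path in $\Sigma\cap Q_4(z)$, whose length is at most $\nu$. Along this path we integrate $\partial r$ and the derivative
\[
\partial\big(u(x')+r(x')\times(x-x')\big)=\partial u+\vec i\times r+\partial r\times(x-x')
\]
with respect to $x'$. The Cauchy--Schwarz inequality gives, for the difference of the states,
\begin{equation}\label{eq:poincare}
|(v-\rho_z)(x)|^2\lesssim\nu\beta a_z,\qquad x\in\Sigma\cap Q_3(z).
\end{equation}
The derivatives of the components $(u',r')$ of $v-\rho_z$ are $\partial u'=(\partial u+\vec i\times r)-\vec i\times r'$ and $\partial r'=\partial r$. Hence
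\begin{equation}\label{eq:H1}
\|v-\rho_z\|_{H^1(\Sigma_z)}^2\lesssim\nu^2\beta a_z .
\end{equation}

\emph{Step 2: A continuum displacement.}
Set $U_0\coloneqq\sum_{z\text{ regular}}\varphi_z\rho_z\in X$. Let $T$ be a cell none of whose vertices is a defect. A void point cannot be within distance one of a regular point. So either all vertices of $T$ are void and $U_0=0$ on $T$, or all are regular. In the second case, let $z$ and $z'$ be vertices of $T$. Then $x_{z'}\in Q_3(z)$, and \eqref{eq:poincare} gives $|(\rho_{z'}-\rho_z)(x_{z'})|^2\lesssim\nu\beta a_z$. With \eqref{eq:rigid} and \eqref{eq:min}, we obtain
\begin{equation}\label{eq:U0}
\|U_0-\rho_z\|_{H^1(T)}^2\lesssim\nu\beta a_z,\qquad\lambda\|U_0\|_T^2\lesssim\beta\lambda m_z .
\end{equation}
The cells without a defect as a vertex cover $G_1$. Therefore $E(U_0;G_1)\lesssim\nu\beta\|v\|_*^2$. Let $U\coloneqq U_0^+$ be given by Lemma~\ref{lem:defects}, and let $U^\flat=U_c+\sum_i\alpha_i\Psi_i$ be given by Lemma~\ref{lem:aux}. These lemmas show that
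\begin{equation}\label{eq:flat}
E(U^\flat)+E(U_c)+\sum_i\delta_i\alpha_i^2+\|U-U^\flat\|^2\lesssim\nu\beta\|v\|_*^2 .
\end{equation}

\emph{Step 3: Local components.}
Put $e\coloneqq v-\Pi U^\flat$. Define $v_z\coloneqq\Phi_ze$ if $Q_2(z)\not\subset\Omega_\df$, and $v_z\coloneqq0$ otherwise. Suppose that $v_z\ne0$, and let $T$ be a cell with vertex $z$. Then $z$ is not void, and $T$ does not meet $\Omega_\core$ by \eqref{eq:buffer}. Hence all vertices of $T$ are regular, and $U=U_0$ on $T$. Take $\rho$ from Lemma~\ref{lem:transfer} for $U^\flat$ and $z$, and write
\[
e=(v-\rho_z)+(\rho_z-\rho)+(\rho-\Pi U^\flat).
\]
The first and last terms are bounded by \eqref{eq:H1} and \eqref{eq:local}. For the middle term, we use \eqref{eq:rigid}, \eqref{eq:U0}, and
\[
\|\rho_z-\rho\|_T\le\|\rho_z-U_0\|_T+\|U-U^\flat\|_T+\|U^\flat-\rho\|_T .
\]
Since $\Sigma_z$ has length at most $\nu$, this gives
\[
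\|e\|_{H^1(\Sigma_z)}^2\lesssim\nu^2\beta a_z+\nu\|U-U^\flat\|_T^2+\nu\|\eps(U^\flat)\|_{Q_5(z)}^2 .
\]
By \eqref{eq:local}, we also have $\lambda\|e\|_{\Sigma_z}^2\lesssim\beta\lambda m_z+\nu\lambda\|U^\flat\|_{Q_5(z)}^2$. The coefficients are bounded by one on $\Sigma_z$, so \eqref{eq:Phi} and \eqref{eq:flat} yield
\[
\sum_z\|v_z\|_*^2\lesssim\sum_{z:\,v_z\ne0}\big(\|e\|_{H^1(\Sigma_z)}^2+\lambda\|e\|_{\Sigma_z}^2\big)\lesssim\nu^2\beta\|v\|_*^2 .
\]

\emph{Step 4: The defect component.}
The remainder
\[
v_\df\coloneqq v-\sum_zv_z-\widetilde\Pi U^\flat=\sum_{z:\,Q_2(z)\subset\Omega_\df}\Phi_ze+P_\df\Pi U^\flat
\]
belongs to $W_\df$ by the second expression. The first expression, the finite overlap, Lemma~\ref{lem:transfer}, and \eqref{eq:flat} give $\|v_\df\|_*^2\lesssim\nu^2\beta\|v\|_*^2$. Hence $\mathcal Q\lesssim\nu^2\beta\|v\|_*^2$, which proves the bound on $\kappa$. The error estimate is the standard one for conjugate gradients \cite{TW}.
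\end{proof}

Grouping the levels gives a statement in the two-level form of \cite[Thm.~4.4]{GHMRS}, with a modified coarse space.

\begin{corollary}[Two levels]
Let Assumption~\ref{ass:geo} hold, let $F=\emptyset$, and let $H=2^j\le L$, $j\in\mathbb N_0$. Let $X_H$ be spanned by $X_c$ and the $\Psi_i$ of level at least $j$. Consider the coarse space $\Pi X_H$ and, for $\zeta\in\Z\cap H\mathbb Z^3$, the spaces of functions in $W$ supported in $Q_{H+2}(\zeta)$. The sum of the $a^*$-orthogonal projections onto these spaces has condition number at most $C\nu^2\beta$.
\end{corollary}

\begin{proof}
The largest eigenvalue is bounded by finite overlap. In the representation constructed above, $v_\df=0$ and $\widetilde\Pi=\Pi$. Assign each $v_z$ to a point $\zeta$ with $z\in Q_H(\zeta)$. Assign each $\Psi_i$ of level below $j$ to a point $\zeta$ with $\operatorname{supp}\Psi_i\subset Q_H(\zeta)$, so that $\Pi\Psi_i$ is supported in $Q_{H+2}(\zeta)$. The other terms go to the coarse space. Applying $\|v\|_*^2\lesssim\mathcal Q$ to each group bounds the sum of their energies by a multiple of $\nu^2\beta\|v\|_*^2$.
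\end{proof}

\section{Computational cost}\label{sec:cost}

We count arithmetic operations, taking the element matrices and the elementwise coefficient bounds as given. In this section, constants may depend on $p$ and on the number $n_0$ below.

\begin{assumption}[Bounded complexity]\label{ass:cost}
Each box $Q_2(z)$ meets at most $n_0$ edges, and $l_1,l_2,d\le n_0L$.
\end{assumption}

The second condition allows cubes and square sheets of any thickness.

\begin{lemma}[Deterministic cost]\label{lem:cost}
Under Assumption~\ref{ass:cost}, the setup and one application of the preconditioner take
\[
O\Big(N+n+\sum_{k\le\bar k+1}\#F_k\,S_k^9\Big)
\]
operations. In particular, the cost is $O(N+n)$ if $F=\emptyset$.
\end{lemma}

\begin{proof}
The tests of Definition~\ref{def:regular} are local and cost $O(N+n)$ in total. Finding $Z_k$ and $F_{k+1}$ and marking the boxes costs $O(\#F_k\,S_k^3)$. The dimension of $X_c$ is bounded. By prolongation from level to level, $U_c+\sum_i\alpha_i\Psi_i$ is converted in $O(n)$ operations into a polynomial of bounded degree on each cell. Hence $\mathcal S$, $\Pi$, and the transpose of $\Pi$ are applied in $O(N+n)$ operations.

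The problem on $W_\df$ splits over the connected components of $\Omega_\df$. In these problems and in those on the spaces $W_z$, we first eliminate the unknowns in the interior of each edge by a banded factorization. Each unknown occurs in boundedly many problems, so this costs $O(N+n)$. On a region of $b$ cells, $O(b)$ unknowns remain, and a dense factorization costs $O(b^3)$. The spaces $W_z$ thus cost $O(N+n)$ in total.

Let $F_{\bar k+1}=\emptyset$, and say that $Q_{2S_k}(z)$, $z\in Z_k$, has rank $k$. We claim that the components of the union of all boxes of rank at most $k$ have diameter at most $8S_k$. By (i), boxes of rank $k$ are more than $4S_k$ apart. By induction, components of lower rank have diameter at most $8S_{k-1}\le S_k$ and cannot join two of them. A component therefore contains at most one box of rank $k$, and its diameter is at most $6S_k$. Charging each component of $\Omega_\df$ to its box of highest rank gives the cost $O(\sum_k\#Z_k\,S_k^9)$. If $F_{\bar k+1}\ne\emptyset$, the dense factorization costs $O(n^3)$, and $n\lesssim L^3\lesssim S_{\bar k+1}^3$.
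\end{proof}

We now let the network be random, with $\Omega$, $\Gamma$, $\nu$, $\beta$, and $n_0$ fixed. The counting argument in the next proof is that of \cite[Sec.~9.2]{DRS}.

\begin{theorem}[Linear cost with random defects]\label{thm:random}
There is an absolute constant $q_0>0$ with the following property. Suppose that Assumptions~\ref{ass:geo}, \ref{ass:mass}, and~\ref{ass:cost} hold for every realization, and that
\begin{equation}\label{eq:sparse}
\mathbb P(G\subset F)\le q_0^{\#G}\qquad\text{for all }G\subset\Z .
\end{equation}
Then $\kappa\le C\nu^2\beta$ for every realization. For $0<\mathrm{tol}\le1/2$, the expected cost of reducing the error in the energy norm by the factor $\mathrm{tol}$, including the setup, is
\[
O\big((\mathbb EN+n)\,\nu\beta^{1/2}\log(1/\mathrm{tol})\big).
\]
\end{theorem}

\begin{proof}
Define deterministic families of subsets of $\Z$ as follows. Let $\mathcal W_1(z)\coloneqq\{\{z\}\}$. Let $\mathcal W_{k+1}(z)$ consist of the unions $G\cup G'$ with $G\in\mathcal W_k(z)$, $G'\in\mathcal W_k(z')$, and $s_k<|z-z'|_\infty\le8S_k$. The members of $\mathcal W_k(z)$ lie in $Q_{s_k/2}(z)$, by induction and $8S_k+s_k/2\le s_{k+1}/2$. Hence all these unions are disjoint, and each member of $\mathcal W_k(z)$ has exactly $2^{k-1}$ points. By (iii) and induction, $z\in F_k$ implies that some member of $\mathcal W_k(z)$ is contained in $F$.

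The numbers $M_k\coloneqq\max_z\#\mathcal W_k(z)$ satisfy $M_1=1$ and $M_{k+1}\le(16S_k+1)^3M_k^2$. Consequently,
\[
M_k\le C_0^{2^{k-1}},\qquad\log C_0\coloneqq3\sum_{j\ge1}2^{-j}\log(16S_j+1),
\]
and the series converges because $S_j\le2^{8j^3}$. With $q_0\coloneqq1/(2C_0)$, a union bound gives $\mathbb P(z\in F_k)\le2^{-2^{k-1}}$. Thus
\[
\mathbb E\sum_{k\ge1}\#F_k\,S_k^9\le n\sum_{k\ge1}2^{72k^3-2^{k-1}}\lesssim n .
\]
The claim follows from Lemma~\ref{lem:cost} and Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

The first example verifies \eqref{eq:sparse} for a standard random network. The second explains why the coarse spaces of \cite{GHMRS} had to be changed.

\subsection{Randomly diluted lattices}
Let $l_1=l_2=L\ge d$ and $\Gamma\neq\emptyset$ be as in Assumption~\ref{ass:geo}, and let $M$ be even. Retain each bond of the lattice $M^{-1}\mathbb Z^3\cap\Omega$ independently with probability $\mathsf p$. Let $\Sigma$ be a cluster of retained bonds that meets $\Gamma$ and has diameter at least one, for instance the largest such cluster. If there is none, there is nothing to solve, and we set $\Sigma=\emptyset$. The nodes on $\Gamma$ are clamped. In addition, each bond is independently damaged with probability at most $\mathsf p'$. On damaged bonds, $\vec B$ and $\vec C$ are arbitrary. All other coefficients have their eigenvalues in $[\beta^{-1},1]$.

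If $\mathsf p<1$ and $d=L\to\infty$, holes of any fixed size occur with probability tending to one. Hence \cite[Ass.~4.3]{GHMRS} fails for every fixed $R_0$.

We use the following result of percolation theory; see \cite{PP} and \cite[Sec.~7.4]{Grimmett}. Let $\mathsf p$ exceed the critical probability $\mathsf p_c$ of bond percolation on $\mathbb Z^3$. Call a closed unit cube with corners in the lattice \emph{good} if one of the clusters formed within it meets all six faces and all other such clusters have diameter less than $1/8$. Then the probability that the cube is good tends to one as $M\to\infty$.

\begin{corollary}[Supercritical lattices]\label{cor:perc}
For every $\mathsf p>\mathsf p_c$ there are $M$, $\nu$, $n_0$, and $\mathsf p'>0$, depending only on $\mathsf p$, for which Theorem~\ref{thm:random} applies to this model. In particular, $\kappa\le C(\mathsf p)\beta$ for all $L$, $d$, and $\lambda$, and the expected cost is linear in $\mathbb EN+n$.
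\end{corollary}

\begin{proof}
Let $\nu\coloneqq24(8M+1)^2$, which bounds the length of the full lattice in $Q_4(z)$. Assumption~\ref{ass:mass} then holds, and so does Assumption~\ref{ass:cost} with $n_0$ depending on $M$. Let $\mathcal A_z$ be the event that $Q_4(z)$ contains no damaged bond and that all unit cubes in $Q_4(z)$ with corners in $\frac12\mathbb Z^3$ are good. We show that $z\notin F$ on this event.

If two of these cubes differ by a shift of $1/2$ along an axis, the large cluster of the first contains a path that crosses their intersection. This path belongs to the large cluster of the second. All the large clusters therefore form one connected set $\mathcal C\subset Q_4(z)$. Suppose that $z$ is not void, and let $x\in\Sigma\cap Q_3(z)$. Since $\Sigma$ has diameter at least one, it contains a path from $x$ of diameter at least $1/4$ within $Q_{1/4}(x)$. This box lies in one of the cubes, so $x\in\mathcal C$. Hence $\mathcal C\subset\Sigma$, and condition (2) of Definition~\ref{def:regular} holds. Conditions (1) and (4) hold because $\mathcal C$ meets all faces of every cell at $z$ and crosses that cell. Condition (3) is clear.

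Choose first $M$ large and then $\mathsf p'$ small, so that each $\mathcal A_z$ fails with probability at most $q_0^{729}$. These events are independent for grid points that are congruent modulo $9$. Every $G\subset\Z$ contains at least $\#G/729$ mutually congruent points, which proves \eqref{eq:sparse}.
\end{proof}

\subsection{Locking of trilinear coarse spaces}
Let $\Sigma$ be the full unit lattice in $\Omega=[0,L]^2\times[0,1]$, clamped at all nodes on $\{x_1=0\}$. Take $\vec B=\vec C=I$, $\lambda=0$, and one linear element per bond. There are no defects for $\beta=1$ and an absolute $\nu$, so Theorem~\ref{thm:main} gives $\kappa\lesssim1$.

For a power of two $H\le L$, let $W^H\subset W$ consist of the states whose six components are trilinear on the mesh of boxes of size $H\times H\times1$. Thus $W^1=W$. A \emph{patch} of this mesh is the union of the boxes around one node.

\begin{theorem}[Lower bounds on a sheet]\label{thm:lower}
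The two-level additive Schwarz operator with the coarse space $W^H$ and the subspaces of $W$ supported in the patches has $\kappa\gtrsim\min\{H^2,(L/H)^4\}$. The multilevel additive Schwarz operator with the space $W^L$ and, for all $H$, the subspaces of $W^H$ supported in the patches has $\kappa\gtrsim L^2$.
\end{theorem}

\begin{proof}
Let $g(u,r)$ be the integral of $u_3$ over the lattice lines in the $x_1$-direction, and let $v_g\in W$ solve $a(v_g,\cdot)=g$. The nodal interpolant $v$ of
\[
u=(-2x_1x_3,\,0,\,x_1^2),\qquad r=(0,\,-2x_1,\,0)
\]
has bounded energy on each bond. So $\|v\|_*^2\lesssim L^2$ and $g(v)\gtrsim L^4$, which gives $\|v_g\|_*^2\gtrsim L^6$.

Let $W'\subset W^{H'}$ be a subspace whose functions are supported in a fixed column of width $O(H)$, where $H'\le H$. For $(u,r)\in W'$, the quantity $\sigma\coloneqq\partial u_3+r_2$ is a component of $\partial u+\vec i\times r$ on the $x_1$-lines. We take norms over these lines. Both $u_3$ and $r_2$ vanish at the left end of the column, so $\|u_3\|\lesssim H\|\sigma\|+H^2\|\partial r_2\|$. On each mesh segment of length $H'$, the derivative $\partial u_3$ is constant and $r_2$ is linear. Hence $H'\|\partial r_2\|\le\sqrt{12}\,\|\sigma\|$. The lines have total length $O(H^2)$ in the column, and we obtain $|g(u,r)|\lesssim H^3\|\sigma\|/H'$. The orthogonal projection onto $W'$ therefore satisfies
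\[
a(P_{W'}v_g,v_g)\lesssim H^6/(H')^2 .
\]
For the two-level operator, the sum of these terms is $O((L/H)^2H^6+L^6/H^2)$. For the multilevel operator, it is $O(\sum_H(L/H)^2H^4)=O(L^4)$. Division by $\|v_g\|_*^2$ bounds the smallest eigenvalue from above, and the largest eigenvalue is at least one.
\end{proof}

For $H\simeq L^{2/3}$, the two-level condition number is thus at least of order $L^{4/3}$. This is consistent with \cite[Thm.~4.4]{GHMRS}, whose bound involves the Friedrichs constant. It shows that the dependence on the size of the specimen belongs to that preconditioner and cannot be removed by a sharper analysis.

\section{Conclusions and future work}\label{sec:conclusion}

For beam networks in dyadic boxes, the global network assumptions of the two-level theory can be replaced by a test on a single scale that is allowed to fail. Apart from a mass bound in the wave problem, the failures place no condition on the convergence estimate. Under Assumption~\ref{ass:cost}, rare random failures also preserve linear cost in expectation.

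Several questions remain open. The constant $\beta$ includes the slenderness of the beams relative to one cell, and we have not removed this dependence. The radii $S_k$ and the threshold $q_0$ were chosen for a short proof and are far from practical values. We report no numerical experiments, and it would be useful to determine how small the defect zone can be made in computations. Curved sheets and Dirichlet sets that are not resolved by the coarsest mesh would require further auxiliary spaces.

\end{document}
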